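# How Many Outliers Can a Robust CP Tracker Reject? Exact Breakdown Point and an Order-Independent Remedy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Robust adaptive CP decomposition (RACP) cleans each incoming tensor slice by a convex regression on the observed rows of a Khatri–Rao product. We ask how many arbitrarily placed outliers this step withstands. For Gaussian factors, slices of order $N$ and $m$ well-spread observations, its breakdown point converges to an explicit constant $\beta_N$ if and only if the rank is $o(m)$. This constant is independent of the rank, the mask and the penalty parameter. It is about $0.15$ for matrix slices and $0.10$ for third-order slices, and it decays exponentially in $N$. At large rank, no entrywise convex loss does better, even one tailored to the dictionary. We then give a polynomial-time rejection step that tolerates every outlier fraction below $0.239$, at every fixed order and every rank $o(m)$.**

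***Index Terms*—CP decomposition, Khatri–Rao product, breakdown point, missing data, outlier.**

## I. INTRODUCTION

A robust tensor tracker must separate outliers from signal before it updates its factors. The RACP algorithm of Thanh, Abed-Meraim, Trung and Hafiane [1] does so by a convex fit of the new slice to the Khatri–Rao product of the current factors. Its analysis assumes bounded slices and randomly located outliers. In its experiments, failure is reported at outlier densities of around 70%.

Corruptions such as saturation and occlusion need not be randomly located. We therefore ask: *what fraction of outliers can the rejection step withstand wherever they fall, and how does this fraction depend on the order, the rank and the missing entries?*

### A. Related Work

Absolute and Huber-type losses are established tools in tensor decomposition [2], [3]. For a fixed design, their breakdown point is governed by how few rows can carry half the $\ell_1$ norm of a fitted vector [4], [5]. Reweighting the rows can improve it [6]. For independent Gaussian entries, Dwork, McSherry and Talwar [7] found the sharp threshold $0.239\ldots$, and Karmalkar and Price [8] extended it to sparse coefficients.

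The rows of a Khatri–Rao product are dependent, and the law of a fitted entry changes with the coefficient vector. The closest result is due to Rudelson [9]. For fully observed products of bounded random factors, he proved $\|Hv\|_1\ge cm\|v\|$ when the rank is below $m$ by an iterated logarithm. Such bounds let $\ell_1$ decoding correct an unspecified positive fraction of errors, as used by De [10], but they do not locate the threshold. Recent sharp results on Khatri–Rao sketches [11] concern Euclidean norms under the transposed matrix.

### B. Main Contributions

First, we determine the breakdown point of the rejection step, together with the exact range of ranks in which this value holds. The worst direction is a single CP component. The proof iterates the S-inequality of Latała and Oleszkiewicz [12] over the modes, and combines it with a uniform deviation bound for masked Khatri–Rao products.

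Second, we show that no reweighting or other entrywise convex loss raises the threshold at large rank.

Third, we give an algorithm whose outlier tolerance does not deteriorate with the order.

### C. Paper Organization & Notations

Section II states the problem, Section III gives the algorithm, and Section IV contains the analysis. Section V concludes, and the Appendix proves the deviation bound.

We write $\|\cdot\|$ for the Euclidean or operator norm, $z_S$ for the restriction of $z$ to $S$, and $y_+=\max(y,0)$. The variables $g,g_1,g_2,\dots$ are independent standard Gaussians. Constants $C$ may depend on $N$. "W.h.p." means with probability tending to one as $m\to\infty$.

## II. PROBLEM STATEMENT

Fix one time instant. Let $\Omega\subset[I_1]\times\dots\times[I_N]$ be the set of observed positions, with $m=|\Omega|$. Given factors $U^{(n)}\in\mathbb R^{I_n\times r}$, the masked Khatri–Rao product $H\in\mathbb R^{m\times r}$ has entries

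$$H_{\alpha s}=\prod_{n=1}^N U^{(n)}_{i_ns},\qquad \alpha=(i_1,\dots,i_N)\in\Omega .$$

We observe

$$x=Hu^\star+o+w,\qquad |\operatorname{supp}o|\le\eta m,\qquad \nu:=\|w\|_1/m. \tag{1}$$

The outliers $o$ and the noise $w$ are arbitrary and may depend on $H$. The rejection step [1, eq. (7)] is

$$\min_{u,o'}\ \|o'\|_1+\frac\rho2\|x-o'-Hu\|^2. \tag{2}$$

Eliminating $o'$ gives a problem of the form

$$\min_u\ \sum_{\alpha\in\Omega}\psi_\alpha\big(x_\alpha-(Hu)_\alpha\big), \tag{3}$$

where every $\psi_\alpha$ is the Huber function, so that $|y|-1/(2\rho)\le\psi_\alpha(y)\le|y|$.

We say that (3) *breaks down at $\eta$* if, with $w=0$, for every $R$ some $o$ allowed in (1) leaves no minimizer within distance $R$ of $u^\star$. The *breakdown point* $\beta(H)$ is the least such $\eta$ for (2).

Let $X=g_1\cdots g_N$ and $a_N=\mathbb E|X|=(2/\pi)^{N/2}$. Define $t_N$ and $\beta_N$ by

$$\mathbb E\big[|X|\,\mathbf 1\{|X|>t_N\}\big]=\frac{a_N}2,\qquad \beta_N=\mathbb P(|X|>t_N). \tag{4}$$

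Numerically, $\beta_1\approx0.239$, $\beta_2\approx0.15$ and $\beta_3\approx0.10$.

## III. PROPOSED METHOD

Partition $\Omega$ into its nonempty mode-1 fibers $\Gamma_1,\dots,\Gamma_J$, on each of which $(i_2,\dots,i_N)$ is constant. Let $d_j=|\Gamma_j|$, and let $H_j$ be the corresponding block of rows.

The gradient of (3) is a sum over fibers, so corrupted fibers of large amplitude can cancel the clean ones. We prevent this by summing outer products of the fiber gradients. Principal components of per-batch statistics were used in a similar way for mixed regression with independent batches [13], [14].

For a candidate $u$ with residual $e=x-Hu$, let $\operatorname{med}(u)$ be the $\lceil m/2\rceil$-th smallest of the $|e_\alpha|$, and put

$$b_j=H_j^\top\operatorname{sign}(e_{\Gamma_j}),\qquad Q(u)=\frac1m\sum_{j=1}^J\frac{b_jb_j^\top}{d_j}.$$

> **Algorithm 1: Fiberwise Outlier Rejection**
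>
> **Input:** $x$, $H$, any $u^0$, and parameters $k,\tau,D$.
>
> The *children* of $u$ are $u\pm\tau\operatorname{med}(u)\,p$, where $p$ ranges over $\min(k,r)$ leading orthonormal eigenvectors of $Q(u)$.
>
> **For** $i=0,1,2,\dots$
> 1. Generate the tree of descendants of $u^i$ to depth $D$.
> 2. Let $u^{i+1}$ minimize $\operatorname{med}$ over this tree, including its root.
>
> **Output:** the last iterate, and its soft-thresholded residual as the outlier estimate.

Each node costs $O(mr+Jr^2+r^3)$ operations. The number of nodes per round will depend only on $N$ and $\eta$.

## IV. PERFORMANCE ANALYSIS

### A. Assumptions

**(A1)** The order $N$ is fixed, $1\le r\le m$, and all factor entries are independent standard Gaussians.

**(A2)** The mask is deterministic and $\Delta\log^{3N+1}m=o(m)$, where $\Delta$ is the largest number of observed entries in one row of any unfolding.

**(A3)** $r=o(m)$.

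**(A4)** $J=o(m)$.

Gaussian factors are the main simulation model of [1]. Random masks independent of the factors are covered by conditioning. For example, if all $I_n=I$ and entries are observed independently with probability $p$, then (A2) and (A4) hold in probability whenever $pI\to\infty$.

### B. Main Results

**Theorem 1 (Exact breakdown point).** *Assume (A1) and (A2), and fix $\eta$.*

*(a) If (A3) holds and $\eta<\beta_N$, then w.h.p., for all data (1) and all $\rho>0$, every solution of (2) satisfies*

$$\|\hat u-u^\star\|\le\frac{2\nu+1/(2\rho)}{t_N(\beta_N-\eta)}.$$

*(b) If $\eta>\beta_N$, then w.h.p. (2) breaks down at $\eta$.*

*(c) For each $\delta>0$ there is $\eta_\delta<\beta_N$ such that, if $r\ge\delta m$ and $m$ is large, (2) breaks down at $\eta_\delta$ with probability at least $1/2$.*

*Hence $\beta(H)\to\beta_N$ in probability if and only if $r=o(m)$. Moreover, with $\gamma$ Euler's constant,*

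$$\beta_N\sim e^{-\zeta(3)/\pi^2}\sqrt{\frac{12}{\pi^3N}}\,\Big(\frac{e^\gamma}{\pi}\Big)^{N/2}\qquad(N\to\infty). \tag{5}$$

**Theorem 2 (No entrywise convex loss does better).** *Assume (A1) and (A2), and fix $\eta>\beta_N$. There is $r_0=r_0(N,\eta)$ such that the following holds w.h.p. when $r\ge r_0$. For every choice of convex functions $\psi_\alpha:\mathbb R\to[0,\infty)$, not all constant and possibly depending on $H$, problem (3) breaks down at $\eta$.*

**Theorem 3 (Order-independent tolerance).** *Assume (A1)–(A4), and fix $\eta<\beta_1$. There are $k,\tau,D,C$, depending only on $N$ and $\eta$, such that w.h.p., for all data (1), all $u^0$ and all $i$, Algorithm 1 satisfies*

$$\|u^i-u^\star\|\le2^{-i}\|u^0-u^\star\|+C\nu .$$

These theorems follow from three lemmas and a proposition.

**Lemma 1 (A single component is extremal).** *Let $Z$ be a real multilinear form in independent standard Gaussian vectors $\xi_1,\dots,\xi_N$, and let $c=\mathbb E|Z|/a_N$. Then*

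$$\mathbb E\varphi(|Z|)\le\mathbb E\varphi(c|X|)$$

*for every convex nondecreasing $\varphi:[0,\infty)\to[0,\infty)$ of polynomial growth.*

*Proof.* The S-inequality [12, Theorem 1] concerns a closed symmetric convex set $K$ and a symmetric strip $P$ of equal standard Gaussian measure. It states that $tK$ has at least the measure of $tP$ for $t\ge1$, and at most that measure for $0\le t\le1$.

Let $R=f(\xi)$, where $f$ is a nonzero seminorm and $\xi$ is standard Gaussian, and let $R'=|g|\,\mathbb ER/a_1$. Their tail functions are continuous and have equal integrals, so they agree at some $t_0>0$. By the S-inequality for $K=\{f\le t_0\}$, the difference $\mathbb P(R'>t)-\mathbb P(R>t)$ is nonpositive before $t_0$ and nonnegative after it. Using right derivatives,

$$\mathbb E\varphi(R')-\mathbb E\varphi(R)=\int_0^\infty\big(\varphi'(t)-\varphi'(t_0)\big)\big(\mathbb P(R'>t)-\mathbb P(R>t)\big)\,dt\ge0 .$$

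This step is the moment comparison argument of [12], attributed there to Szarek.

Now let $f_n=\mathbb E_{\xi_1,\dots,\xi_n}|Z|$ and $Y_n=|g_1\cdots g_n|/a_n$, with $f_0=|Z|$ and $Y_0=1$. For $n<N$, the function $f_n$ is a seminorm in $\xi_{n+1}$. Conditioning on all other variables therefore gives $\mathbb E\varphi(Y_nf_n)\le\mathbb E\varphi(Y_{n+1}f_{n+1})$. Chaining these $N$ inequalities proves the lemma. ∎

**Lemma 2 (Uniform deviation).** *Assume (A1)–(A3), and fix $k$. For each $m$, let $F:\mathbb R^{m\times k}\to\mathbb R$ be deterministic and $m^{-1/2}$-Lipschitz in the Frobenius norm. Then*

$$\mathbb E\sup_{V\in\mathbb R^{r\times k},\ \|V\|_F\le1}\big|F(HV)-\mathbb EF(HV)\big|\to0 .$$

*Moreover, $\|H\|\le2\sqrt m$ w.h.p.*

The proof is in the Appendix. For norms and $N=1$, this is a form of Dvoretzky's theorem; see [15].

The next lemma is a weighted version of the classical criterion [4], [5].

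**Lemma 3 (Failure criterion).** *For convex $\psi_\alpha\ge0$, let $\omega_\alpha^\pm=\lim_{t\to\infty}\psi_\alpha(\pm t)/t$ and $\omega_\alpha=\omega_\alpha^++\omega_\alpha^-$. Suppose all $\omega_\alpha$ are finite, and $z=Hv$ and $S\subset\Omega$ satisfy*

$$\sum_{\alpha\in S}\omega_\alpha|z_\alpha|>\sum_{\alpha\notin S}\omega_\alpha|z_\alpha|.$$

*Then (3) breaks down at $|S|/m$. If instead $\omega_\alpha=\infty$ for some nonzero row, it breaks down at $1/m$.*

*Proof.* Take $o=T\operatorname{sign}(z)\mathbf 1_S$ and replace $u$ by $u+v$. As $T\to\infty$, uniformly over $\|u-u^\star\|\le R$, the change in the objective has upper limit at most

$$-\sum_{\alpha\in S}\omega_\alpha^{\operatorname{sign}z_\alpha}|z_\alpha|+\sum_{\alpha\notin S}\omega_\alpha^{-\operatorname{sign}z_\alpha}|z_\alpha| .$$

The values of this expression for $v$ and $-v$ have a negative sum. For one of the two signs, therefore, no point of the ball is a minimizer when $T$ is large.

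If $\omega_\alpha=\infty$, take $S=\{\alpha\}$ and choose $v$ so that $z_\alpha$ points toward an infinite slope. The change in term $\alpha$ tends to $-\infty$, while the other changes stay bounded. ∎

Put $A_j(z,S)=\|z_{\Gamma_j\setminus S}\|_1-\|z_{\Gamma_j\cap S}\|_1$. For $z\in\mathbb R^m$ and $Z\in\mathbb R^{m\times k}$, define

$$F_\eta(z)=\min_{|S|\le\eta m}\frac1m\sum_jA_j(z,S),\qquad G_\eta(z)=\min_{|S|\le\eta m}\frac1m\sum_jA_j(z,S)_+,$$

$$M(z)=\min_{|S|\ge m/4}\frac{\|z_S\|_1}m,\qquad K(Z)=\Big(\frac1m\sum_j\|Z_{\Gamma_j}\|^2\Big)^{1/2}.$$

All four functions are positively homogeneous and $m^{-1/2}$-Lipschitz.

**Proposition 1 (Key properties).** *Assume (A1)–(A3). There are positive constants $c_1(N,\eta)$, $c_2(N)$ and $C_1(N)$ such that the following hold w.h.p., for all unit vectors $v$.*

*(a) If $\eta<\beta_N$, then $F_\eta(Hv)\ge t_N(\beta_N-\eta)$.*

*(b) If $\eta<\beta_1$, then $G_\eta(Hv)\ge c_1$.*

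*(c) $M(Hv)\ge c_2$.*

*(d) If (A4) holds and $k$ is fixed, then $K(HV)^2\le C_1\sqrt k$ for all $V\in\mathbb R^{r\times k}$ with orthonormal columns.*

*Proof.* By Lemma 2, it suffices to bound the expectations uniformly, with some slack. Write $z=Hv$.

(a) For every $t\ge0$,

$$F_\eta(z)\ge\frac1m\sum_\alpha\big[|z_\alpha|-2(|z_\alpha|-t)_+\big]-2\eta t. \tag{6}$$

The entries $z_\alpha$ are identically distributed multilinear forms. Let $c=\mathbb E|z_\alpha|/a_N$. Lemma 1 gives $1=\mathbb Ez_\alpha^2\le c^2$. Together with (4), it also gives

$$\mathbb E(|z_\alpha|-ct_N)_+\le c\,(a_N/2-t_N\beta_N).$$

Taking $t=ct_N$ in (6) yields $\mathbb EF_\eta(z)\ge2ct_N(\beta_N-\eta)\ge2t_N(\beta_N-\eta)$.

(b) On $\Gamma_j$, put $Y_{js}=\prod_{n\ge2}U^{(n)}_{i_ns}$ and $\sigma_j^2=\sum_sv_s^2Y_{js}^2$. Then $z_\alpha=\sigma_j\xi_\alpha$, where $\xi_\alpha$ is standard Gaussian and independent of $\sigma_j$. By Jensen's inequality,

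$$\mathbb E\sigma_j^{-1/2}\le(\mathbb E|g|^{-1/2})^{N-1}<\infty .$$

Thus $\mathbb P(\sigma_j<\theta)\le C\sqrt\theta$, and likewise $\mathbb P(|z_\alpha|<\theta)\le C\sqrt\theta$. Keeping only the fibers with $\sigma_j\ge\theta$ gives

$$G_\eta(z)\ge\theta\Big(F_\eta(\xi)-\frac1m\sum_{j:\sigma_j<\theta}\|\xi_{\Gamma_j}\|_1\Big).$$

By (6) with $t=t_1$, we have $\mathbb EF_\eta(\xi)\ge2t_1(\beta_1-\eta)$. Hence $\mathbb EG_\eta(z)\ge\theta\,(2t_1(\beta_1-\eta)-C\sqrt\theta)$, which is positive for a small fixed $\theta$.

(c) We have $M(z)\ge\theta\,(1/4-\#\{\alpha:|z_\alpha|<\theta\}/m)$. Therefore $\mathbb EM(z)\ge\theta\,(1/4-C\sqrt\theta)$.

(d) Given the factors of modes $2,\dots,N$, the matrix $H_jV$ has $d_j$ independent Gaussian rows with covariance $\Sigma=V^\top\operatorname{diag}(Y_{js}^2)V$. Since $\mathbb EY_{js}^2Y_{js'}^2\le3^N$, we have $\mathbb E\operatorname{tr}\Sigma^2\le3^Nk$ and $\mathbb E(\operatorname{tr}\Sigma)^2\le3^Nk^2$. Bounding the operator norm of the Gram matrix by its Frobenius norm gives

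$$\mathbb E\|H_jV\|^4\le\mathbb E\big[d_j(d_j+1)\operatorname{tr}\Sigma^2+d_j(\operatorname{tr}\Sigma)^2\big]\le3^N(2kd_j^2+k^2d_j).$$

As $\sum_j\sqrt{d_j}\le\sqrt{Jm}$, it follows that $\mathbb EK(HV)^2\le3^{N/2}(\sqrt{2k}+k\sqrt{J/m})$. We may take $C_1=2\cdot3^{N/2}$. ∎

We also use a law of large numbers. A row of $H$ is independent of every row with which it shares no index, and it shares an index with at most $N\Delta$ rows. For any fixed square-integrable function $f$ of the first $k$ entries of a row, Chebyshev's inequality therefore gives

$$\frac1m\sum_\alpha f(H_{\alpha1},\dots,H_{\alpha k})\to\mathbb Ef\quad\text{in probability}. \tag{7}$$

Let $\phi_t(y)$ equal $|y|$ if $|y|>t$ and $-|y|$ otherwise. The function $t\mapsto\mathbb E\phi_t(X)$ is continuous, strictly decreasing, and zero at $t_N$.

***Proof of Theorem 1.*** (a) Let $z=H(u^\star-\hat u)$. Optimality and the bounds on the Huber function give

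$$\|z+o+w\|_1\le\|o+w\|_1+m/(2\rho).$$

Also, $\|z+o\|_1\ge\|o\|_1+mF_\eta(z)$. Thus $F_\eta(z)\le2\nu+1/(2\rho)$, and Proposition 1(a) applies.

(b) Choose $t<t_N$ with $\mathbb P(|X|>t)<\eta$. Let $h$ be the first column of $H$ and $S=\{\alpha:|h_\alpha|>t\}$. By (7), w.h.p. $|S|\le\eta m$ and $\sum_\alpha\phi_t(h_\alpha)>0$. Apply Lemma 3.

(c) Define $h$ and $S$ in the same way, with $t>t_N$ to be chosen. Let $y$ equal $\operatorname{sign}h$ on $S$ and $-\operatorname{sign}h$ elsewhere. Using the other columns $h_2,\dots,h_r$, set

$$z=\frac1m\sum_{s=2}^r\langle y,h_s\rangle h_s .$$

Given $h$, the variables $\langle y,h_s\rangle$ are independent and have variance $m$. By Lemma 1, their fourth moments are at most $Cm^2$. Thus $\langle y,z\rangle$ has mean $r-1$ and variance at most $Cr$. Since $\mathbb E\|h_s\|^4\le3^Nm^2$, expanding the square gives $\mathbb E\|z\|^2\le r^2/m+Cr$. With probability at least $3/4-o(1)$, therefore,

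$$\langle y,z\rangle\ge\delta m/2,\qquad\|z\|^2\le C'm,$$

where $C'$ depends only on $N$.

For $\theta>0$, let $z'=h+\theta z$ and $B=\{\alpha:|h_\alpha|\le\theta|z_\alpha|\}$. The signs of $z'$ and $h$ agree outside $B$, so

$$\|z'_S\|_1-\|z'_{S^c}\|_1\ge\sum_\alpha\phi_t(h_\alpha)+\theta\langle y,z\rangle-2\theta\|z\|\sqrt{|B|}.$$

Moreover, $|B|\le\#\{\alpha:|h_\alpha|\le\sqrt\theta\}+\theta\|z\|^2$. By (7), a small fixed $\theta=\theta(N,\delta)$ ensures $\|z\|\sqrt{|B|}\le\delta m/8$ outside a further event of probability $o(1)$. The right side is then at least $m\,(\mathbb E\phi_t(X)+\theta\delta/4-o(1))$, which is positive for $t$ close enough to $t_N$. Choose $\eta_\delta$ strictly between $\mathbb P(|X|>t)$ and $\beta_N$, and apply Lemma 3 to $z'$.

To prove (5), change measure by the density $|X|/a_N$. Then $\log(|X|/a_N)$ becomes a sum of $N$ independent copies of $\frac12\log(\pi E)$, with $E$ standard exponential. The first three cumulants of one summand are

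$$\kappa_1=\tfrac12(\log\pi-\gamma),\qquad\kappa_2=\pi^2/24,\qquad\kappa_3=-\zeta(3)/4 .$$

Let $s_N$ and $f_N$ be the median and density of the sum. By (4),

$$\beta_N=e^{-s_N}\int_0^\infty e^{-y}f_N(s_N+y)\,dy .$$

The summands have the integrable characteristic function $\pi^{it/2}\Gamma(1+it/2)$. The one-term Edgeworth expansion [16, XVI.4] gives $s_N=N\kappa_1-\kappa_3/(6\kappa_2)+o(1)$. By the local limit theorem [16, XV.5], $\sqrt{2\pi N\kappa_2}\,f_N(s_N+y)$ is uniformly bounded and tends to $1$ for each $y$. Dominated convergence gives (5). ∎

***Proof of Theorem 2.*** Choose $t<t_N$ with $\mathbb P(|X|>t)<\eta$, and set

$$B=\Big\{\alpha:\sum_{s\le r_0}\phi_t(H_{\alpha s})\le0\Big\},\qquad S_s=B\cup\{\alpha:|H_{\alpha s}|>t\}.$$

The entries of a row are independent copies of $X$, and $\mathbb E\phi_t(X)>0$. We can therefore fix $r_0$ so that $\mathbb P(\alpha\in B)+\mathbb P(|X|>t)<\eta$. By (7), w.h.p. $|S_s|\le\eta m$ for all $s\le r_0$. This event does not involve the losses.

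Almost surely no entry of $H$ vanishes. Then every row, whether or not it lies in $B$, satisfies

$$\sum_{s\le r_0}|H_{\alpha s}|\,\big(2\cdot\mathbf 1_{S_s}(\alpha)-1\big)>0 .$$

If some $\omega_\alpha$ is infinite, Lemma 3 applies directly. Otherwise, multiply by $\omega_\alpha$ and sum over $\alpha$. Some $\omega_\alpha$ is positive, because some loss is nonconstant. Hence at least one column $s$, together with $S_s$, satisfies the criterion of Lemma 3. ∎

***Proof of Theorem 3.*** Set $k=\lceil(8C_1/c_1^2)^2\rceil$. We work on the event where $\|H\|\le2\sqrt m$ and Proposition 1(b)–(d) hold. For any $u$, write $v=u^\star-u$, $z=Hv$ and $S=\operatorname{supp}o$. Note that $|S|<m/4$.

*Step 1: the median measures the error.* At least $m/4$ uncorrupted entries have residual of magnitude at most $\operatorname{med}(u)$. Thus $M(z)\le\operatorname{med}(u)+\nu$. Conversely, $\|z+w\|_1/m\le2\|v\|+\nu$, so at most $m/4$ entries of $z+w$ exceed four times this bound in magnitude. Therefore

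$$c_2\|v\|-\nu\le\operatorname{med}(u)\le8\|v\|+4\nu. \tag{8}$$

*Step 2: some child improves.* Suppose $\|v\|>C_0\nu$, where $C_0=\max(4/c_1,2/c_2,1)$. The scalar inequality $y\operatorname{sign}(y+y')\ge|y|-2|y'|$ gives

$$\langle b_j,v\rangle\ge A_j(z,S)-2\|w_{\Gamma_j}\|_1 .$$

By Cauchy–Schwarz,

$$\sqrt{v^\top Q(u)v}\ge\frac1m\sum_j|\langle b_j,v\rangle|\ge G_\eta(z)-2\nu\ge\frac{c_1}2\|v\|. \tag{9}$$

For any matrix $V$ we have $\|V^\top b_j\|^2\le d_j\|H_jV\|^2$, so $\operatorname{tr}(V^\top Q(u)V)\le K(HV)^2$. Taking the columns of $V$ to be leading eigenvectors shows that $\lambda_1(Q(u))\le4$ and, when $r\ge k$, that

$$\lambda_k(Q(u))\le C_1/\sqrt k\le c_1^2/8 .$$

By (9), the eigenvectors used by the algorithm satisfy $4\sum_p\langle v,p\rangle^2\ge c_1^2\|v\|^2/8$. One of them thus has $|\langle v,p\rangle|\ge a\|v\|$, where $a=c_1/\sqrt{32k}$.

Set $\tau=a/12$. By (8), the step length $\ell=\tau\operatorname{med}(u)$ lies between $\tau c_2\|v\|/2$ and $a\|v\|$. Some child therefore has squared error at most

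$$\|v\|^2-2a\ell\|v\|+\ell^2\le(1-a\tau c_2/2)\|v\|^2 .$$

*Step 3: selection.* Choose $D$ with $(1-a\tau c_2/2)^{D/2}\le c_2/16$. By Step 2, the tree rooted at $u^i$ contains a node with error at most $\max(c_2\|u^i-u^\star\|/16,\ C_0\nu)$. Applying (8) to this node and to the selected one gives

$$\|u^{i+1}-u^\star\|\le\tfrac12\|u^i-u^\star\|+(8C_0+5)\nu/c_2 .$$

Iterating proves the theorem. ∎

### C. Discussion

Theorem 1 is consistent with the experiments of [1], whose outliers are randomly located. The damaging outliers sit on the largest entries of one CP component. Each additional mode concentrates that component further and, asymptotically, multiplies the tolerated fraction by $\sqrt{e^\gamma/\pi}\approx0.753$.

A tracker uses an estimate $\hat H$ of the dictionary. The functions in Proposition 1 are Lipschitz, so Theorems 1(a) and 3 persist, with adjusted constants, whenever $\|\hat H-H\|=o(\sqrt m)$. The estimate may depend on the data, and $(H-\hat H)u^\star$ is then counted as noise.

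Our results concern the rejection step, and do not establish convergence of the full tracking loop. We do not determine the breakdown point at proportional rank or for non-Gaussian factors. The tree size required by our proof is very large, so Theorem 3 is a polynomial-time guarantee rather than a tested practical method.

## V. CONCLUSIONS

For Gaussian factors, the rejection step of RACP has the same limiting breakdown point $\beta_N$ for all well-spread masks and all ranks $o(m)$. This constant decays exponentially with the order, and entrywise convex losses cannot improve it at large rank. Using the fibers of the slice restores the tolerance $0.239$ of $\ell_1$ regression on an unstructured Gaussian design.

## APPENDIX: PROOF OF LEMMA 2

Conditioning on all factors but one and grouping coordinates by size follows Rudelson [9]. The additional ingredient is a martingale whose increments can be counted using the exchangeability of the columns.

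We use two standard facts [17]. A centered $L$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb Ee^{\lambda f}\le e^{\lambda^2L^2/2}$ for all $\lambda$. Any $\mathcal M$ variables with this property satisfy

$$\mathbb E\max_i|f_i|\le L\sqrt{2\log(2\mathcal M)}. \tag{10}$$

Put $\Lambda(p)=\log(em/p)$. For $1\le p'\le p\le m$, we have $p\Lambda(p)\ge\log m$ and $\Lambda(p')\le\Lambda(p)(1+\log(p/p'))$. Hence, for $a>0$ and $b\ge0$, a sum of $(p')^a\Lambda(p')^b$ over geometrically spaced $p'\le p$ is $O(p^a\Lambda(p)^b)$.

*Step 1: sparse norms of sections.* For $T\subsetneq[N]$, a *$T$-section* is a nonempty set $\Gamma\subset\Omega$ obtained by fixing all indices outside $T$. There are at most $m$ such sections, each of size at most $\Delta$. Let $W^T_\Gamma$ be the matrix with entries $\prod_{n\in T}U^{(n)}_{i_ns}$, for $\alpha\in\Gamma$ and $s\le r$. For $1\le p\le r$, define

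$$B_T(p)=\max_\Gamma\max_{|S|\le p}\|W^T_\Gamma(:,S)\| .$$

We claim that

$$\mathbb EB_T(p)\le C\big(\sqrt p\,\Lambda(p)^{|T|/2}+\sqrt\Delta\log^{3|T|/2}m\big). \tag{11}$$

For $T=\emptyset$, each matrix is a single row of ones, so $B_T(p)=\sqrt p$.

Otherwise, choose $n\in T$ and put $T'=T\setminus\{n\}$. A $T$-section splits into $T'$-sections $\Gamma_i$ according to the value $i$ of its $n$-th index. Block $i$ of $W^T_\Gamma v$ is

$$W^{T'}_{\Gamma_i}\operatorname{diag}(v)\,U^{(n)}(i,:)^\top .$$

Call $v$ *$p$-flat* if it has exactly $p$ nonzero entries, each equal to $\pm p^{-1/2}$. For such $v$, conditionally on the other factors, $\|W^T_\Gamma v\|$ is $B_{T'}(p)/\sqrt p$-Lipschitz in $U^{(n)}$. Its conditional mean is at most $\sqrt\Delta\,\mu$, where $\mu$ is the largest absolute entry of all the matrices $W^{T'}$. Since $\mu$ is bounded by a product of $|T'|$ independent maxima of at most $m^2$ Gaussians, $\mathbb E\mu\le C\log^{|T'|/2}m$.

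There are at most $e^{Cp\Lambda(p)}$ pairs $(\Gamma,v)$. Thus (10) gives

$$\mathbb E\max_{\Gamma,\ v\ p\text{-flat}}\|W^T_\Gamma v\|\le C\sqrt\Delta\log^{|T'|/2}m+C\sqrt{\Lambda(p)}\,\mathbb EB_{T'}(p).$$

Now sort the entries of any $p$-sparse unit vector by decreasing magnitude. The block in positions $2^j,\dots,2^{j+1}-1$ has entries of magnitude at most $2^{-j/2}$, so it is a convex combination of $2^j$-flat vectors. Summing the last bound over $2^j\le p$ proves (11) by induction.

*Step 2: a net.* Fix $\epsilon\in(0,1/10)$, put $q=1-\epsilon$, and let $\mathcal A$ be a finite $\epsilon$-net of the unit sphere of $\mathbb R^k$. Let $L$ be the least integer with $q^L\le\epsilon/\sqrt r$. Below, $C_\epsilon$ depends on $\epsilon$, $k$ and $N$.

Let $\mathcal V$ consist of the matrices with $\|V\|_F\le1$ whose nonzero rows have the form $q^la$, with $0\le l\le L$ and $a\in\mathcal A$. Rounding row norms downward and row directions into $\mathcal A$ shows that $\mathcal V$ is a $3\epsilon$-net of the unit ball.

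For $V\in\mathcal V$, let $S_l$ index its rows of norm $q^l$. Then

$$|S_l|\le p_l:=\min(r,\lfloor q^{-2l}\rfloor),$$

and $p_l$ is within a factor $C_\epsilon$ of $q^{-2l}$. Call the multiset of rows of $V$ its *type*. The number of types is at most $(r+1)^{|\mathcal A|(L+1)}\le\exp(C_\epsilon\log^2m)$.

*Step 3: a martingale.* For fixed $V\in\mathcal V$, reveal the blocks $U^{(n)}(:,S_l)$ in lexicographic order of $(l,n)$. The martingale differences of $F(HV)$ satisfy

$$F(HV)-\mathbb EF(HV)=\sum_{l=0}^L\sum_{n=1}^N\partial_{l,n}(V).$$

The columns of $H$ are independent and identically distributed. The law of the contribution to $HV$ from levels above $l$ therefore depends only on the multiset of the corresponding rows of $V$. It follows that the random variable $\partial_{l,n}(V)$ is determined by the type of $V$, together with the positions and values of its rows at levels $0,\dots,l$. The number $\mathcal M_l$ of distinct such variables satisfies

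$$\log(2\mathcal M_l)\le C_\epsilon\Big(\log^2m+\sum_{j\le l}p_j\Lambda(p_j)\Big)\le C_\epsilon\big(\log^2m+p_l\Lambda(p_l)\big). \tag{12}$$

Let $T=[N]\setminus\{n\}$. By the block formula of Step 1, applied to each column of $V$, the function $F(HV)$ is Lipschitz in $U^{(n)}(:,S_l)$ with constant

$$q^lm^{-1/2}\max_\Gamma\|W^T_\Gamma(:,S_l)\| .$$

This constant involves only the columns $S_l$ of the other factors. Let $\mathcal G=\sigma(U^{(1)},\dots,U^{(n-1)})$. After averaging over the unrevealed blocks, the Lipschitz constant is at most

$$q^lm^{-1/2}\,\mathbb E[B_T(p_l)\mid\mathcal G],$$

which does not depend on $V$. The block $U^{(n)}(:,S_l)$ is independent of $\mathcal G$ and the earlier blocks taken together. Conditionally on $\mathcal G$, every $\partial_{l,n}(V)$ is therefore subgaussian with this parameter.

Combining (10)–(12) with $q^l\le p_l^{-1/2}$ gives

$$\mathbb E\max_{V\in\mathcal V}|\partial_{l,n}(V)|\le\frac{C_\epsilon}{\sqrt m}\Big(\sqrt{p_l}\,\Lambda(p_l)^{N/2}+\sqrt\Delta\log^{(3N-1)/2}m\Big).$$

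Summing over $n$ and the $L+1\le C_\epsilon\log m$ levels yields

$$\mathbb E\max_{V\in\mathcal V}|F(HV)-\mathbb EF(HV)|\le C_\epsilon\Big(\sqrt{\frac rm}\,\Lambda(r)^{N/2}+\sqrt{\frac{\Delta\log^{3N+1}m}m}\Big). \tag{13}$$

The right side tends to zero by (A2) and (A3).

*Step 4: passing to the ball.* Apply (13) with $k=1$ and $F(z)=\|z\|/\sqrt m$. We have $\mathbb E\|Hv\|\le\sqrt m$ on the unit ball, and $(1-3\epsilon)\|H\|\le\max_{v\in\mathcal V}\|Hv\|$. Hence $\|H\|\le2\sqrt m$ w.h.p., and $\mathbb E\|H\|\le2\sqrt m$ for large $m$.

For general $F$, replacing the net by the ball adds at most $6\epsilon\,\mathbb E\|H\|/\sqrt m\le12\epsilon$ to (13). Let $m\to\infty$ and then $\epsilon\to0$. ∎
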